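\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}
\newcommand{\J}{\mathbb{J}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cc}{\mathrm{c.c.}}
\newcommand{\Eta}{\mathsf{H}}
\newcommand{\smacol}[2]{\bigl(\begin{smallmatrix} #1 \\ #2 \end{smallmatrix}\bigr)}
\newcommand{\smamat}[4]{\bigl(\begin{smallmatrix} #1 & #2 \\ #3 & #4 \end{smallmatrix}\bigr)}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\Large\textbf{Bilinear Hamiltonian Interactions between Linear Quantum Stochastic Systems via Lossy Linear Feedback: The Exact Noise Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grivopoulos and Petersen showed that a bilinear Hamiltonian interaction of rank $r$ between two Linear Quantum Stochastic Systems can be implemented with $\lceil r/2\rceil$ lossless feedback links in each direction. We extend their theorem to links of arbitrary number and transmissivities, and give a matching converse. For delay-free linear networks with unrestricted local components and vacuum losses, a prescribed noise level can be met, up to an arbitrarily small excess, if and only if a rank condition holds and the coupling-to-noise ratios of the interaction satisfy Horn's inequalities. For identical links, we find the infimum of the total noise in closed form. A criterion for thermal links is also given.
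\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Quantum Stochastic Systems (LQSSs) describe harmonic oscillators driven by travelling quantum fields. They model optical cavities, microwave circuits and opto-mechanical devices, and they serve both as plants and as controllers in coherent feedback control \cite{JNP08}. Two LQSSs can be coupled through fields, by sending outputs of each to inputs of the other, or directly, through a bilinear interaction Hamiltonian. Direct couplings are called for in network synthesis \cite{NJD09} and in controller design \cite{ZJ11}. When the systems are far apart, these couplings have to be produced from field connections.

Field-mediated constructions of Hamiltonians appear in \cite{Gou08,Nur10}. Grivopoulos and Petersen \cite[Theorem 1]{GP} proved that every interaction $x_A^{\top}R_{AB}x_B$ of rank $r$ is realized by a feedback loop with $m\geq\lceil r/2\rceil$ links in each direction. Such isolated loops were then studied for non-linear systems in \cite{GGP17}. In both works, the loop that produces the interaction is lossless. A lossy link lets in quantum noise, and one must ask how much of it has to reach the systems.

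Several works bear on this question. Karg, Gouraud, Treutlein and Hammerer \cite{KGTH19} calculate the effect of loss in a number of multi-pass geometries. Filip \cite{Fil04}, and recently Notarnicola and Filip \cite{NF26}, compare protocols for a single quantum non-demolition gate over lossy channels, and use squeezing and amplification to reduce its noise. Kafri and Taylor \cite{KT13} find the noise that must accompany a position coupling between two oscillators if the mediating channel cannot create entanglement. To our knowledge, the noise levels at which a multi-mode interaction can be obtained from a given finite set of lossy links have not been determined.

In this paper, we determine them. We allow any number of links in each direction, each with its own transmissivity, and any static linear components at the two ends. An interaction of rank $r$ and a noise budget define $r$ coupling-to-noise ratios $c_1\geq\dots\geq c_r$. A link of transmissivity $\eta$ contributes the number $\eta/(1-\eta)$. Theorem \ref{thm:main} shows that the budget can be met, up to an arbitrarily small excess, exactly when two conditions hold. There must be at least $r/2$ links in each direction, and
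\[ \diag(c_1,\dots,c_r)\leq I+X+Y \]
must hold for two positive semidefinite matrices whose eigenvalues are bounded by the contributions of the forward and of the backward links, respectively. The second condition is equivalent to a finite list of linear inequalities, namely Horn's inequalities. (These also arise in a different scattering problem, see \cite{GF24}.) For $m$ identical links in each direction, they reduce to
\[ c_1\leq\frac{1+\eta}{1-\eta},\qquad c_i+c_{2m+1-i}\leq\frac{2}{1-\eta}, \]
and Theorem \ref{thm:identical} gives the infimum of the total noise for every $m$. One consequence is that loss doubles the number of useful links: $\lceil r/2\rceil$ links each way produce the interaction, but the lowest noise takes $r$, and further links bring nothing. At $\eta=1$, Theorem \ref{thm:identical} gives back the noiseless realization of \cite{GP} with $\lceil r/2\rceil$ links. Theorem \ref{thm:thermal} treats thermal links.

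The constant $(1+\eta)/(1-\eta)$ is known from the transposition bound of Holevo and Werner \cite{HW01}, and a limit on $c_1$ that does not improve with $m$ is to be expected from the impossibility of Gaussian entanglement distillation \cite{GC02}. The two explicit loops in Theorem \ref{thm:identical} combine the loop of \cite{GP} with amplification before the loss, as in \cite{Fil04,NF26}. Our contribution is the joint description of all the ratios, with a converse for every network in the model and a synthesis that matches it. As in \cite{GP}, the networks are linear and propagation delays are neglected. No bound is placed on the local gains or on the number of local auxiliary ports.

The paper is organized as follows. Section \ref{sec:background} fixes the notation and the network model. Section \ref{sec:main} states and proves the theorems. Section \ref{sec:example} applies them to the example of \cite{GP}.

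\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}
\label{subsec:notation}

\begin{enumerate}
\item $X^{\#}$, $X^{\top}$ and $X^{\dag}$ are the entrywise conjugate, the transpose and the adjoint of $X$, and $\|X\|$ is its operator norm. We write $X\pm\cc$ for $X\pm X^{\#}$. The eigenvalues of a Hermitian matrix are $\lambda_1\geq\lambda_2\geq\dots$, and $X\leq Y$ means that $Y-X$ is positive semidefinite. Note that $X\geq0$ implies $X^{\#}\geq0$. The standard basis vectors are $e_1,e_2,\dots$.

\item Quadratures are listed mode by mode, as $(q_1,p_1,q_2,p_2,\dots)$. Accordingly, $\J$ is block diagonal with blocks $\smamat{0}{1}{-1}{0}$, and its size is given by the context. For a real matrix $Z$ with even dimensions, let
\[ Z^{\sharp}=-\J Z^{\top}\J,\qquad \omega(Z)=Z^{\top}\J Z . \]
A real square matrix $D$ is \emph{symplectic} if $\omega(D)=\J$. Then $D^{\top}$ is symplectic too, and $\omega(DZ)=\omega(Z)$.

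\item \label{it:skew} For every real skew-symmetric $\Xi$ of even size and every $\varepsilon>0$, there is an injective real matrix $Z$ with $\omega(Z)=\Xi$ and $\|Z\|^2\leq\|\Xi\|+\varepsilon$. Indeed, write $\Xi=\sum_j\xi_j(u_jv_j^{\top}-v_ju_j^{\top})$, with $\xi_j\geq0$ and orthonormal $u_j,v_j$. Take the pairs of rows $\sqrt{\xi_j}\,u_j^{\top},\sqrt{\xi_j}\,v_j^{\top}$, followed by the pairs $\sqrt{\varepsilon}\,e_j^{\top},0$ for all the basis vectors.

\item \label{it:witt} \emph{Witt's theorem} \cite[Theorem 3.9]{Art57}. If $Z_1,Z_2$ are injective real matrices of the same size with $\omega(Z_1)=\omega(Z_2)$, then $Z_1=DZ_2$ for some symplectic $D$.

\item \label{it:horn} To a set $\mathcal{I}=\{i_1<\dots<i_p\}\subseteq\{1,\dots,r\}$, associate the partition $\pi(\mathcal{I})=(i_p-p,\dots,i_1-1)$. Three such sets $(\mathcal{I},\mathcal{J},\mathcal{K})$ of the same size $p$, $1\leq p\leq r$, form a \emph{Horn triple} if the Littlewood--Richardson coefficient of $\pi(\mathcal{K})$ in the product of $\pi(\mathcal{I})$ and $\pi(\mathcal{J})$ is positive. We use the following theorem of Fulton \cite{Ful00}, which builds on work of Klyachko, Knutson and Tao, and Friedland. Let $a,b,g$ be non-increasing real $r$-tuples. There exist Hermitian $r\times r$ matrices $X,Y,Z$ with spectra $a,b,g$ and $Z\leq X+Y$, if and only if
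\[ \sum_{l\in\mathcal{K}}g_l\leq\sum_{i\in\mathcal{I}}a_i+\sum_{j\in\mathcal{J}}b_j\quad\text{for every Horn triple.} \]
\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}
\label{subsec:lqss}

We use the real quadrature description of \cite{GP}. An LQSS with $n$ modes has a vector $x$ of $2n$ self-adjoint operators, with $[x,x^{\top}]=\imath\J$. It obeys the Quantum Stochastic Differential Equations (QSDEs)
\[ dx=(\J R-\tfrac12C^{\sharp}C)\,x\,dt-C^{\sharp}D\,d\mathcal{U},\qquad d\mathcal{Y}=Cx\,dt+D\,d\mathcal{U}. \]
Here $\mathcal{U}$ and $\mathcal{Y}$ hold the quadratures of the inputs and outputs, two for each port. The Hamiltonian matrix $R$ is real symmetric, the coupling matrix $C$ is real, and $D$ is symplectic. A general symplectic $D$ represents a static network of beam splitters, phase shifters, squeezers and amplifiers \cite{GJN10}. Independent vacuum fields $\mathcal{V}$ satisfy the It\^{o} rule
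\begin{equation}\label{eq:ito}
d\mathcal{V}\,d\mathcal{V}^{\top}=\tfrac12(I+\imath\J)\,dt .
\end{equation}
A link of transmissivity $\eta$ turns a field $\mathcal{Y}$ into $\sqrt{\eta}\,\mathcal{Y}+\sqrt{1-\eta}\,\mathcal{V}$, where $\mathcal{V}$ is an independent field. This field is in the vacuum state everywhere in the paper except in Theorem \ref{thm:thermal} and the comment after it.

\subsection{Hamiltonian and Lossy Field-Mediated Interactions of Linear Quantum Stochastic Systems}
\label{subsec:model}

Let $A$ and $B$ be LQSSs with $n_A$ and $n_B$ modes and parameters $(\bar R_s,\bar C_s,\bar D_s)$, $s=A,B$. Put $x=\smacol{x_A}{x_B}$ and $d=2n_A+2n_B$. Fields are stacked in the same way, and $\bar R=\diag(\bar R_A,\bar R_B)$, with the same convention for the other local matrices. Under the interaction Hamiltonian $x_A^{\top}R_{AB}x_B$, where $R_{AB}$ is a real $2n_A\times2n_B$ matrix, the pair evolves by
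\begin{align}
dx&=[\J(\bar R+R_{\rm int})-\tfrac12\bar C^{\sharp}\bar C]\,x\,dt-\bar C^{\sharp}\bar D\,d\bar{\mathcal{U}},
\qquad R_{\rm int}=\begin{pmatrix}0&R_{AB}\\R_{AB}^{\top}&0\end{pmatrix},\label{eq:direct}\\
d\bar{\mathcal{Y}}&=\bar Cx\,dt+\bar D\,d\bar{\mathcal{U}}.\label{eq:extout}
\end{align}

To produce this interaction, we are given $m\geq1$ links from $A$ to $B$ and $m'\geq1$ links from $B$ to $A$, with transmissivities
\[ 1\geq\eta_1\geq\dots\geq\eta_m>0,\qquad 1\geq\eta'_1\geq\dots\geq\eta'_{m'}>0 . \]
We set $\eta_i=0$ for $i>m$ and $\eta'_i=0$ for $i>m'$, and define
\[ \alpha_i=\frac{\eta_i}{1-\eta_i}\in[0,\infty],\qquad \beta_i=\frac{\eta'_i}{1-\eta'_i}\in[0,\infty]. \]
The designer adds any number $k\geq\max\{m,m'\}$ of ports to each system. For $s=A,B$, the designer chooses their real coupling matrix $C_s$, their symplectic matrix $D_s$, and a real symmetric correction $\Delta_s$ to the Hamiltonian matrix. Equation (\ref{eq:extout}) is unchanged, and the rest of the network is described by
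\begin{align}
dx&=[\J(\bar R+\Delta)-\tfrac12\bar C^{\sharp}\bar C-\tfrac12C^{\sharp}C]\,x\,dt-\bar C^{\sharp}\bar D\,d\bar{\mathcal{U}}-C^{\sharp}D\,d\mathcal{U},\label{eq:net1}\\
d\mathcal{Y}&=Cx\,dt+D\,d\mathcal{U},\label{eq:net2}\\
\mathcal{U}_B&=L\mathcal{Y}_A+(I-L^2)^{1/2}\mathcal{V}_B,\qquad
\mathcal{U}_A=L'\mathcal{Y}_B+(I-L'^2)^{1/2}\mathcal{V}_A.\label{eq:net3}
\end{align}
Here $L=\diag(\sqrt{\eta_1}I_2,\dots,\sqrt{\eta_k}I_2)$, and $L'$ is formed in the same way from the $\eta'_i$. Inputs and outputs with zero transmissivity are \emph{auxiliary}: such an input receives vacuum, and such an output is discarded. The network of \cite[Theorem 1]{GP} is the case $k=m=m'$, $L=L'=I$, $D_B=I$, with its static gain absorbed into $C_A$ and $D_A$.

Write (\ref{eq:net3}) as $\mathcal{U}=\Lambda\mathcal{Y}+E\mathcal{V}$, with $\Lambda=\smamat{0}{L'}{L}{0}$ and $E$ diagonal. The network is \emph{well posed} if $I-\Lambda D$ is invertible. In that case $d\mathcal{U}=(I-\Lambda D)^{-1}(\Lambda Cx\,dt+E\,d\mathcal{V})$, and (\ref{eq:net1}) becomes
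\begin{equation}\label{eq:closed}
dx=[\J(\bar R+K)-\tfrac12\bar C^{\sharp}\bar C]\,x\,dt-\bar C^{\sharp}\bar D\,d\bar{\mathcal{U}}+\J\,d\mathcal{W},
\end{equation}
where
\begin{equation}\label{eq:TK}
T^{\top}=C^{\top}\J D(I-\Lambda D)^{-1},\qquad K=\Delta+\tfrac12\omega(C)+T^{\top}\Lambda C,\qquad \mathcal{W}=T^{\top}E\mathcal{V}.
\end{equation}
We call $Kx\,dt+d\mathcal{W}$ the \emph{force} exerted by the network, and we split $T=\smacol{T_A}{T_B}$ into two $2k\times d$ blocks.

A \emph{realization} of $R_{AB}$ is a well-posed network with $K=R_{\rm int}$. It reproduces (\ref{eq:direct})--(\ref{eq:extout}) exactly, apart from the term $\J\,d\mathcal{W}$. We shall see that $\mathcal{W}$ is then a classical Wiener process, with $d\mathcal{W}\,d\mathcal{W}^{\top}=N_T\,dt$, where
\begin{equation}\label{eq:noise}
N_T=\tfrac12T_A^{\top}(I-L'^2)T_A+\tfrac12T_B^{\top}(I-L^2)T_B
\end{equation}
is the \emph{noise matrix} of the realization. Its trace is the \emph{total noise}.

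A \emph{noise budget} is a real positive definite $d\times d$ matrix $N$. It need not be block diagonal. We call it \emph{attainable} if, for every $\delta>0$, some realization has a noise matrix at most $(1+\delta)N$. Let $r$ be the rank of $R_{AB}$, and put
\[ \Omega=\begin{pmatrix}0&R_{AB}\\-R_{AB}^{\top}&0\end{pmatrix}. \]
The Hermitian matrix $\imath N^{-1/2}\Omega N^{-1/2}$ has non-zero eigenvalues $\pm c_1,\dots,\pm c_r$, with $c_1\geq\dots\geq c_r>0$. We call the $c_i$ the \emph{coupling-to-noise ratios}, and write $\Gamma=\diag(c_1,\dots,c_r)$. If $N=\diag(N_A,N_B)$, they are the non-zero singular values of $N_A^{-1/2}R_{AB}N_B^{-1/2}$.

\section{Bilinear Hamiltonian Interactions via Lossy Feedback}
\label{sec:main}

In this section, we first characterize the attainable budgets for arbitrary transmissivities. We then specialize to identical links, and finally allow thermal noise.

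\begin{theorem}\label{thm:main}
Let $R_{AB}$ have rank $r\geq1$, and let $N$ be a noise budget. For the network model (\ref{eq:net1})--(\ref{eq:net3}) with vacuum fields $\mathcal{V}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is attainable.
\item[(ii)] $r\leq2\min\{m,m'\}$, and there are Hermitian $r\times r$ matrices $X,Y\geq0$ such that
\begin{equation}\label{eq:XY}
\Gamma\leq I+X+Y,\qquad \lambda_i(X)\leq\alpha_i,\quad\lambda_i(Y)\leq\beta_i\quad(i=1,\dots,r).
\end{equation}
\item[(iii)] $r\leq2\min\{m,m'\}$, and for every Horn triple of subsets of $\{1,\dots,r\}$,
\begin{equation}\label{eq:horn}
\sum_{l\in\mathcal{K}}(c_l-1)\leq\sum_{i\in\mathcal{I}}\frac{\eta_i}{1-\eta_i}+\sum_{j\in\mathcal{J}}\frac{\eta'_j}{1-\eta'_j}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} Fulton's theorem, applied to $\Gamma-I\leq X+Y$, shows that (ii) implies (iii). For the reverse implication, replace every infinite $\alpha_i$ or $\beta_j$ by one finite number that exceeds $\sum_lc_l$ and all the finite $\alpha_i,\beta_j$. Then (\ref{eq:horn}) still holds, and Fulton's theorem gives (\ref{eq:XY}) after a unitary change of basis.

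It remains to connect these conditions with (i). We show that the matrix $T$ of every realization obeys two balance equations, and deduce the conditions from them (Steps 1--3). We then solve the balance equations (Step 4) and turn the solution into a network (Steps 5--7).

Let the columns of the $d\times r$ matrix $U$ be orthonormal eigenvectors of $\imath N^{-1/2}\Omega N^{-1/2}$ for $c_1,\dots,c_r$. The columns of $U^{\#}$ are eigenvectors for $-c_1,\dots,-c_r$, so they are orthogonal to those of $U$. Hence $\Phi=N^{-1/2}U$ and $W=U^{\dag}N^{1/2}$ satisfy
\begin{gather}
\Phi^{\dag}N\Phi=I,\qquad\Phi^{\dag}(\imath\Omega)\Phi=\Gamma,\label{eq:Phi}\\
\imath\Omega=W^{\dag}\Gamma W-\cc,\qquad W^{\dag}W+\cc\leq N,\qquad\ker\Omega\subseteq\ker W.\label{eq:W}
\end{gather}

\medskip\noindent\emph{Step 1: The balance equations.}
Let $P_A=(I\ \,0)$ and $P_B=(0\ \,I)$ be the matrices with $P_sx=x_s$, and put $M_s=-\J C_s$. By (\ref{eq:TK}), the matrix $T$ of a well-posed network is the unique solution of
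\begin{equation}\label{eq:T}
T_A=D_A^{\top}(LT_B+M_AP_A),\qquad T_B=D_B^{\top}(L'T_A+M_BP_B),
\end{equation}
and the two block columns of $K$ are
\begin{align}
KP_A^{\top}&=P_A^{\top}\bigl(\Delta_A+\tfrac12\omega(M_A)\bigr)+(LT_B)^{\top}\J M_A,\label{eq:KA}\\
KP_B^{\top}&=P_B^{\top}\bigl(\Delta_B+\tfrac12\omega(M_B)\bigr)+(L'T_A)^{\top}\J M_B.\label{eq:KB}
\end{align}
Multiply (\ref{eq:KA}) on the right by $P_A$ and subtract the transpose. Since $\Delta_A$ is symmetric, we obtain
\begin{equation}\label{eq:key}
KP_A^{\top}P_A-P_A^{\top}P_AK^{\top}=\omega(LT_B+M_AP_A)-\omega(LT_B).
\end{equation}
By (\ref{eq:T}), the right side equals $\omega(T_A)-\omega(LT_B)$. For $K=R_{\rm int}$, the left side equals $-\Omega$. The same calculation for $B$ has $+\Omega$ on the left. Thus every realization satisfies the \emph{balance equations}
\begin{equation}\label{eq:balance}
\omega(T_B)-\omega(L'T_A)=\Omega,\qquad \omega(LT_B)-\omega(T_A)=\Omega .
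\end{equation}
Their difference is $\omega(ET)=0$. By (\ref{eq:ito}), the components of $\mathcal{W}$ therefore commute, as announced in Subsection \ref{subsec:model}.

The lower block of (\ref{eq:KA}) reads $R_{AB}^{\top}=P_BT_B^{\top}L\J M_A$. Since $L$ has rank $2m$, we get $r\leq2m$. In the same way, (\ref{eq:KB}) gives $r\leq2m'$.

\medskip\noindent\emph{Step 2: Complex form.}
For a real matrix $Z$ with rows $q_1,p_1,\dots,q_k,p_k$, let $\hat Z$ be the complex matrix with rows $(q_j+\imath p_j)/\sqrt2$. Every complex matrix with $k$ rows arises in this way, and
\[ Z^{\top}Z=\hat Z^{\dag}\hat Z+\cc,\qquad \imath\,\omega(Z)=\hat Z^{\dag}\hat Z-\cc \]
Put $F=\hat T_B$, $G=(\hat T_A)^{\#}$, $\Eta=\diag(\eta_1,\dots,\eta_k)$ and $\Eta'=\diag(\eta'_1,\dots,\eta'_k)$. Define the positive semidefinite matrices
\[ \tilde X=F^{\dag}\Eta F,\quad\tilde X_0=F^{\dag}(I-\Eta)F,\qquad\tilde Y=G^{\dag}\Eta'G,\quad\tilde Y_0=G^{\dag}(I-\Eta')G . \]
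Then (\ref{eq:balance}) and (\ref{eq:noise}) are equivalent to
\begin{gather}
\imath\Omega=(\tilde X+\tilde Y+\tilde X_0)-\cc,\qquad\imath\Omega=(\tilde X+\tilde Y+\tilde Y_0)-\cc,\label{eq:cbalance}\\
2N_T=(\tilde X_0+\tilde Y_0)+\cc\label{eq:cnoise}
\end{gather}

\medskip\noindent\emph{Step 3: (i) implies (iii).}
Subtracting the two equations (\ref{eq:cbalance}) gives $\tilde X_0+\tilde Y_0^{\#}=\tilde Y_0+\tilde X_0^{\#}$. By (\ref{eq:cnoise}), both sides equal $N_T$. Dropping positive semidefinite terms here and in (\ref{eq:cbalance}), we find
\begin{equation}\label{eq:three}
\tilde X_0\leq N_T,\qquad\tilde Y_0\leq N_T,\qquad\imath\Omega\leq N_T+\tilde X+\tilde Y .
\end{equation}
Suppose first that $N_T\leq N$, and put $X=\Phi^{\dag}\tilde X\Phi$ and $Y=\Phi^{\dag}\tilde Y\Phi$. Then $\Gamma\leq I+X+Y$, by (\ref{eq:Phi}) and (\ref{eq:three}).

Fix $i$ with $\alpha_i<\infty$. The vectors $z\in\mathbb{C}^r$ with $(F\Phi z)_j=0$ for all $j<i$ form a subspace of codimension at most $i-1$. For $j\geq i$ we have $\eta_j\leq\alpha_i(1-\eta_j)$. On this subspace, therefore,
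\[ z^{\dag}Xz=\sum_{j\geq i}\eta_j|(F\Phi z)_j|^2\leq\alpha_i\,z^{\dag}\Phi^{\dag}\tilde X_0\Phi z\leq\alpha_i\,z^{\dag}z . \]
The min-max principle gives $\lambda_i(X)\leq\alpha_i$. Likewise $\lambda_i(Y)\leq\beta_i$. So (ii), and hence (iii), holds whenever some realization has $N_T\leq N$.

If $N$ is attainable, apply this to the budget $(1+\delta)N$, whose ratios are $c_l/(1+\delta)$. Letting $\delta\to0$ in (\ref{eq:horn}) proves (iii).

\medskip\noindent\emph{Step 4: A solution of the balance equations.}
From now on, assume (ii). Write $X=\sum_i\lambda_i(X)u_iu_i^{\dag}$ with orthonormal $u_i$. Only terms with $i\leq m$ can be non-zero. Let $F_0$ be the $m\times r$ matrix whose $i$-th row is $\sqrt{\lambda_i(X)/\eta_i}\,u_i^{\dag}$ for $i\leq\min\{m,r\}$, and zero otherwise. With $\Eta$ taken of the matching size,
\[ F_0^{\dag}\Eta F_0=X,\qquad F_0^{\dag}(I-\Eta)F_0\leq I, \]
where the inequality follows from $\lambda_i(X)\leq\alpha_i$. Append to $F_0$ the $r$ rows of $[I-F_0^{\dag}(I-\Eta)F_0]^{1/2}$. They correspond to auxiliary ports, where $\eta_i=0$. Construct $G_0$ from $Y$ in the same way, and pad with zero rows to a common number $k$ of rows. We now have
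\begin{equation}\label{eq:F0}
F_0^{\dag}\Eta F_0=X,\qquad G_0^{\dag}\Eta'G_0=Y,\qquad F_0^{\dag}(I-\Eta)F_0=G_0^{\dag}(I-\Eta')G_0=I .
\end{equation}
Put $\Gamma_+=I+X+Y$ and $V=\Gamma_+^{-1/2}\Gamma^{1/2}$. Then $V^{\dag}\Gamma_+V=\Gamma$. Also $VV^{\dag}\leq I$ by (\ref{eq:XY}), and hence $V^{\dag}V\leq I$. Define $T_A$ and $T_B$ through
\[ F=F_0VW,\qquad G=G_0VW . \]
Both brackets in (\ref{eq:cbalance}) are then equal to $W^{\dag}\Gamma W$. By (\ref{eq:W}) and (\ref{eq:cnoise}), the matrix $T$ satisfies the balance equations, vanishes on $\ker\Omega$, and has
\[ N_T=W^{\dag}V^{\dag}VW+\cc\leq N . \]
Since $N>0$, statement (i) will follow once we find realizations whose noise matrices are arbitrarily close to this $N_T$.

\medskip\noindent\emph{Step 5: Reduction to general position.}
As $r\leq2\min\{m,m'\}$, we can write $R_{AB}=\Theta_A^{\top}R_0\Theta_B$. Here $R_0=\smamat{I_r}{0}{0}{0}$ has size $2m'\times2m$, the first $r$ rows of each $\Theta_s$ are linearly independent, and its other rows are zero. Let $\Theta=\diag(\Theta_A,\Theta_B)$. Then $\ker\Theta=\ker\Omega$, so $T=T_0\Theta$ for a matrix $T_0$ that has zero columns where $\Theta$ has zero rows. Because the non-zero rows of $\Theta$ are independent, $T_0$ satisfies the balance equations for $R_0$.

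By (\ref{eq:TK}), if $(C_s,D_s,\Delta_s)$ realizes $R_0$ with noise matrix $N_0$, then $(C_s\Theta_s,D_s,\Theta_s^{\top}\Delta_s\Theta_s)$ realizes $R_{AB}$ with noise matrix $\Theta^{\top}N_0\Theta$. It is thus enough to treat $R_0$ and $T_0$. We drop the subscript and assume
\[ n_A=m',\qquad n_B=m . \]

The first $2m'$ rows of $T_A$, followed by the first $2m$ rows of $T_B$, now form a square matrix
\[ Q=\begin{pmatrix}Q_{AA}&Q_{AB}\\Q_{BA}&Q_{BB}\end{pmatrix}, \]
whose diagonal blocks are square of sizes $2m'$ and $2m$. An arbitrarily small change of these rows makes $Q$, $Q_{AA}$ and $Q_{BB}$ invertible. It leaves a small skew-symmetric error in each of the equations (\ref{eq:balance}).

Auxiliary rows appended to $T_B$ affect only the first of these equations, and those appended to $T_A$ affect only the second. By item \ref{it:skew} of Subsection \ref{subsec:notation}, we can cancel both errors by appending small injective blocks. Now (\ref{eq:balance}) holds exactly, $T_A$ and $T_B$ are injective, and $N_T$ has changed as little as we please. From here on, $T_A$ and $T_B$ are only padded with zero rows when $k$ is increased.

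\medskip\noindent\emph{Step 6: The local parameters.}
We construct the parameters of $A$; those of $B$ are obtained by exchanging the two systems. Write $LT_B=(S_1\ \,S_2)$, with the columns split according to $x_A$ and $x_B$. Only the first $2m$ rows of this matrix can be non-zero. Those rows of $S_2$ form an invertible matrix, since $Q_{BB}$ is invertible and $\eta_m>0$. Equation (\ref{eq:KA}) with $K=R_{\rm int}$ consists of
\begin{equation}\label{eq:local}
S_2^{\top}\J M_A=R_{AB}^{\top},\qquad\Delta_A=-\tfrac12\omega(M_A)-S_1^{\top}\J M_A .
\end{equation}
The first equation determines the first $2m$ rows of $M_A$, and with them the matrix $\Psi=S_1^{\top}\J M_A$. By item \ref{it:skew} again, and increasing $k$ if necessary, we can choose the remaining rows of $M_A$ to form an injective block such that $\omega(M_A)=\Psi^{\top}-\Psi$. The second equation then gives the symmetric matrix $\Delta_A=-\frac12(\Psi+\Psi^{\top})$. We set $C_A=\J M_A$.

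Identity (\ref{eq:key}) used only (\ref{eq:KA}) and the symmetry of $\Delta_A$, so it holds with $K=R_{\rm int}$. Together with (\ref{eq:balance}), it gives
\[ \omega(LT_B+M_AP_A)=\omega(LT_B)-\Omega=\omega(T_A). \]
The matrix $LT_B+M_AP_A$ is injective. Indeed, if it annihilates $\smacol{z_A}{z_B}$, its auxiliary rows give $z_A=0$, and then $S_2z_B=0$ gives $z_B=0$. Since $T_A$ is injective as well, Witt's theorem provides a symplectic $D_A$ that satisfies the first equation of (\ref{eq:T}).

\medskip\noindent\emph{Step 7: Well-posedness.}
Suppose that $(I-\Lambda D)^{\top}v=0$, that is,
\[ v_A=D_A^{\top}Lv_B,\qquad v_B=D_B^{\top}L'v_A . \]
Choose $z_A$ so that $Q_{AA}z_A$ consists of the first $2m'$ entries of $v_A$, and $z_B$ so that $Q_{BB}z_B$ consists of the first $2m$ entries of $v_B$. Then $Lv_B=LT_B\smacol{0}{z_B}$ and $L'v_A=L'T_A\smacol{z_A}{0}$. By (\ref{eq:T}),
\[ v_A=T_A\smacol{0}{z_B},\qquad v_B=T_B\smacol{z_A}{0}. \]
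The leading entries of these equations read $Q_{AA}z_A=Q_{AB}z_B$ and $Q_{BB}z_B=Q_{BA}z_A$. Thus $Q\smacol{z_A}{-z_B}=0$. Since $Q$ is invertible, $z_A$ and $z_B$ vanish, and so does $v$.

The network is therefore well posed. By the uniqueness in (\ref{eq:T}), its matrix $T$ is the one prescribed in Step 5. By (\ref{eq:local}) and its counterpart for $B$, it has $K=R_{\rm int}$. This proves (i). $\blacksquare$

\medskip
Theorem \ref{thm:main} tells us when the noise can be made arbitrarily small. This happens if and only if $r\leq2\min\{m,m'\}$ and at least $r$ of the $m+m'$ links are lossless, whatever their directions. To see this, let $\ell$ and $\ell'$ count the lossless links in the two directions. If $\ell+\ell'\geq r$, then (\ref{eq:XY}) holds for every $\Gamma$, with $X$ and $Y$ large multiples of complementary projections. Otherwise, Weyl's inequality gives $c_r\leq1+\alpha_{\ell+1}+\beta_{\ell'+1}<\infty$, which excludes the budgets $tI$ with small $t$.

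The inequalities (\ref{eq:horn}) also cannot be beaten with extra local modes $z$ that are eliminated adiabatically. Suppose these couple only to the local oscillators and to the added ports. Form $T$ and $K$ for the state $(x,z)$, and assume that the block $K_{zz}$ is invertible. Setting $dz=0$ replaces $T$ by $TZ$ and $K$ by $K_{\rm eff}$, where
\[ Z^{\top}=(I\ \ {-K_{xz}K_{zz}^{-1}}),\qquad Z^{\top}K=(K_{\rm eff}\ \ 0). \]
Multiply (\ref{eq:key}) and its counterpart for $B$ by $Z^{\top}$ on the left and $Z$ on the right. If $K_{\rm eff}=R_{\rm int}$, this shows that $TZ$ satisfies (\ref{eq:balance}), which is all that Steps 2 and 3 need for (\ref{eq:horn}).

We now turn to identical links. Let $\sigma_1\geq\dots\geq\sigma_r>0$ be the non-zero singular values of $R_{AB}$, and set $\sigma_i=c_i=0$ for $i>r$. Put
\[ |\Omega|=\diag\bigl((R_{AB}R_{AB}^{\top})^{1/2},(R_{AB}^{\top}R_{AB})^{1/2}\bigr). \]

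\begin{theorem}\label{thm:identical}
In the setting of Theorem \ref{thm:main}, let $m=m'\geq\lceil r/2\rceil$, and let all the links have transmissivity $\eta\in(0,1]$. Put $\kappa=(1-\eta)/(1+\eta)$.
\begin{enumerate}
\item[(a)] For $\eta<1$, a budget is attainable if and only if
\begin{equation}\label{eq:pairs}
c_1\leq\frac{1+\eta}{1-\eta},\qquad c_i+c_{2m+1-i}\leq\frac{2}{1-\eta}\quad(i=1,\dots,m).
\end{equation}
\item[(b)] For $\eta<1$, the infimum of the total noise over all realizations is $\sum_{i=1}^mf(\sigma_i,\sigma_{2m+1-i})$, where
\[ f(\sigma,\tau)=\begin{cases}(1-\eta)(\sqrt\sigma+\sqrt\tau)^2,&\tau\geq\kappa^2\sigma,\\[2pt]2\kappa\sigma+2\tau,&\tau\leq\kappa^2\sigma.\end{cases} \]
It equals $2\kappa\sum_i\sigma_i$ for $m\geq r$, and is strictly larger for $m<r$.
\item[(c)] For $0<\eta\leq1$, the least $t\geq0$ for which some realization has $N_T\leq t|\Omega|$ is $1-\eta$ if $m<r$, and $\kappa$ if $m\geq r$. It is achieved, with $N_T=t|\Omega|$, by a network with $\Delta_A=0$ and $\Delta_B=0$.
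\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} (a) Let $\alpha=\eta/(1-\eta)$, so that $1+2\alpha=1/\kappa$ and $2+2\alpha=2/(1-\eta)$. Condition (\ref{eq:pairs}) is equivalent to the existence of $\mu_1,\dots,\mu_m\in[0,1]$ with
\begin{equation}\label{eq:mu}
c_i\leq1+\alpha(1+\mu_i),\qquad c_{2m+1-i}\leq1+\alpha(1-\mu_i).
\end{equation}
Indeed, (\ref{eq:mu}) clearly implies (\ref{eq:pairs}), and for the converse we can take $\mu_i=\max\{0,(c_i-1)/\alpha-1\}$.

Suppose that (\ref{eq:XY}) holds, and pad $\Gamma$, $X$ and $Y$ with zeros to size $2m$. Then $X\leq\alpha U_1U_1^{\dag}$ and $Y\leq\alpha U_2U_2^{\dag}$ for some $2m\times m$ matrices $U_1,U_2$ with orthonormal columns. The matrix $U_1U_1^{\dag}+U_2U_2^{\dag}$ has the same spectrum as
\[ (U_1\ U_2)^{\dag}(U_1\ U_2)=\begin{pmatrix}I&U_1^{\dag}U_2\\U_2^{\dag}U_1&I\end{pmatrix}. \]
This spectrum is $1\pm\mu_i$, where $1\geq\mu_1\geq\dots\geq\mu_m\geq0$ are the singular values of $U_1^{\dag}U_2$. Monotonicity of eigenvalues gives (\ref{eq:mu}).

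Conversely, assume (\ref{eq:mu}). Let $U_1$ and $U_2$ have the columns
\[ \sqrt{(1+\mu_i)/2}\;e_i\pm\sqrt{(1-\mu_i)/2}\;e_{2m+1-i}, \]
with the plus sign for $U_1$ and the minus sign for $U_2$. Then $U_1U_1^{\dag}+U_2U_2^{\dag}$ is diagonal, with entries $1+\mu_i$ and $1-\mu_i$ in positions $i$ and $2m+1-i$. The leading $r\times r$ blocks of $\alpha U_1U_1^{\dag}$ and $\alpha U_2U_2^{\dag}$ therefore satisfy (\ref{eq:XY}).

\medskip
(b) We first show that every budget satisfies
\begin{equation}\label{eq:trace}
\tr N\geq2\sum_{i=1}^r\frac{\sigma_i}{c_i}.
\end{equation}
The positive eigenvalues of $\imath\Omega$ are the $\sigma_i$, and $\imath\Omega\leq W^{\dag}\Gamma W$ by (\ref{eq:W}). Hence $\sigma_i\leq\lambda_i(Z)$ for $Z=\Gamma^{1/2}WW^{\dag}\Gamma^{1/2}$. By (\ref{eq:W}) again, $\tr N\geq2\,\tr WW^{\dag}=2\,\tr\Gamma^{-1}Z$. The trace of a product of two Hermitian matrices is at least the sum of the products of their eigenvalues in opposite orders. So $\tr\Gamma^{-1}Z\geq\sum_i\lambda_i(Z)/c_i$, and (\ref{eq:trace}) follows.

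As $\mu$ ranges over $[0,1]$, the numbers $c=1+\alpha(1+\mu)$ and $c'=1+\alpha(1-\mu)$ keep the sum $2/(1-\eta)$, while $c'/c$ ranges over $[\kappa,1]$. Let $0\leq\tau\leq\sigma$ with $\sigma>0$. The function $2\sigma/c+2\tau/c'$ is convex in $\mu$. It is least at $c'/c=\max\{\kappa,\sqrt{\tau/\sigma}\}$, where it equals $f(\sigma,\tau)$.

For any realization and any $\varepsilon>0$, the budget $N_T+\varepsilon I$ is attainable. Applying (\ref{eq:trace}) and (\ref{eq:mu}) to it, and letting $\varepsilon\to0$, gives $\tr N_T\geq\sum_if(\sigma_i,\sigma_{2m+1-i})$.

For the reverse inequality, let $(c_i^*,c_{2m+1-i}^*)$ be the minimizing pair $(c,c')$ for $(\sigma_i,\sigma_{2m+1-i})$, with $\mu=1$ if $\sigma_i=0$. The sequence $c^*$ is non-increasing and satisfies (\ref{eq:pairs}). Take a reduced singular value decomposition $R_{AB}=O_A\,\diag(\sigma_1,\dots,\sigma_r)\,O_B^{\top}$, and the budget with diagonal blocks
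\[ N_s=O_s\,\diag(\sigma_1/c_1^*,\dots,\sigma_r/c_r^*)\,O_s^{\top}+\varepsilon(I-O_sO_s^{\top}),\qquad s=A,B. \]
Its ratios are $c_1^*,\dots,c_r^*$, so it is attainable by (a). Its trace tends to the stated sum as $\varepsilon\to0$.

If $m\geq r$, every $\sigma_{2m+1-i}$ with $i\leq m$ vanishes, and the sum is $2\kappa\sum_i\sigma_i$. If $m<r$, then $c_r^*\leq1/(1-\eta)<1/\kappa$, while $c_i^*\leq1/\kappa$ for all $i$. So the sum is strictly larger.

\medskip
(c) Let $\eta<1$, and suppose that $N_T\leq t|\Omega|$ with $t>0$. The sum of $t|\Omega|$ and the orthogonal projection onto $\ker\Omega$ is then an attainable budget with $c_1=\dots=c_r=1/t$. By (\ref{eq:pairs}), $t\geq\kappa$. If $m<r$, the inequality with $i=m$ gives $t\geq1-\eta$. For $\eta=1$ there is no lower bound to prove.

We now give two loops that achieve these values. Let $\Theta_s=\diag(\sqrt{\sigma_1},\dots,\sqrt{\sigma_r})\,O_s^{\top}$, padded with zero rows as needed. Then $R_{AB}=\Theta_A^{\top}\Theta_B$ and $|\Omega|=\diag(\Theta_A^{\top}\Theta_A,\Theta_B^{\top}\Theta_B)$. In both loops, $\Delta_s=0$ and $C_s=D_s\smacol{\tilde C_s}{0}$, where $\tilde C_s$ has $2m$ rows. If $u_s$ denotes the first $2m$ components of $\mathcal{U}_s$, the force on system $s$ is
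\begin{equation}\label{eq:force}
\tilde C_s^{\top}\J\,(du_s+\tfrac12\tilde C_sx_s\,dt).
\end{equation}

\emph{The amplifier loop, for $2m\geq r$.} Take $k=2m$, and let $\mathbb{S}=\diag(1,-1,\dots,1,-1)$ have size $2m$. Put
\[ D_B=-D_A=\frac1{\sqrt\eta}\begin{pmatrix}I&\sqrt{1-\eta}\,\mathbb{S}\\\sqrt{1-\eta}\,\mathbb{S}&I\end{pmatrix},\qquad\tilde C_A=\sqrt2\,\Theta_A,\qquad\tilde C_B=-\sqrt2\,\J\Theta_B . \]
The $D_s$ are symplectic, because $\mathbb{S}\J=-\J\mathbb{S}$. Equations (\ref{eq:net2}) and (\ref{eq:net3}) give
\[ du_B=-(du_A+\tilde C_Ax_A\,dt)+dw_B,\qquad du_A=du_B+\tilde C_Bx_B\,dt+dw_A . \]
Each $w_s$ has the form $\sqrt{1-\eta}\,(\mathcal{V}'\pm\mathbb{S}\mathcal{V}'')$, with its own vacuum fields $\mathcal{V}',\mathcal{V}''$. So $w_A$ and $w_B$ are independent classical Wiener processes with covariance rate $(1-\eta)I$. The two equations have a unique solution, and (\ref{eq:force}) gives the forces
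\[ \tfrac12\tilde C_A^{\top}\J\,(\tilde C_Bx_B\,dt+dw_A+dw_B),\qquad\tfrac12\tilde C_B^{\top}\J\,(-\tilde C_Ax_A\,dt+dw_B-dw_A). \]
Since $\frac12\tilde C_A^{\top}\J\tilde C_B=R_{AB}$, this is a realization, and $N_T=(1-\eta)|\Omega|$.

\emph{The squeezer loop, for $m\geq r$.} Take $k=m$, and use one link in each direction for each pair of corresponding rows $\theta_A,\theta_B$ of $\Theta_A,\Theta_B$. For such a pair, put $g=\sqrt{1+\eta}$ and
\[ D_A=-\diag(\eta^{-1/2},\eta^{1/2}),\quad D_B=\diag(\eta^{1/2},\eta^{-1/2}),\quad\tilde C_A=g\smacol{\theta_A}{0},\quad\tilde C_B=g\smacol{0}{\theta_B}. \]
The round-trip gain is $-\eta I$, so the loop is well posed. By (\ref{eq:force}), the forces are $g\,\theta_A^{\top}du_{A,2}$ and $-g\,\theta_B^{\top}du_{B,1}$, where the second index labels the quadrature. Solving (\ref{eq:net2}) and (\ref{eq:net3}), we find
\begin{align*}
(1+\eta)\,du_{A,2}&=g\,\theta_Bx_B\,dt+\sqrt{1-\eta}\,(d\mathcal{V}_{A,2}+d\mathcal{V}_{B,2}),\\
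-(1+\eta)\,du_{B,1}&=g\,\theta_Ax_A\,dt+\sqrt{1-\eta}\,(d\mathcal{V}_{A,1}-d\mathcal{V}_{B,1}).
\end{align*}
This realizes $\theta_A^{\top}\theta_B$ with noise matrix $\kappa\,\diag(\theta_A^{\top}\theta_A,\theta_B^{\top}\theta_B)$. Summing over the rows gives a realization of $R_{AB}$ with $N_T=\kappa|\Omega|$. $\blacksquare$

\medskip
At $\eta=1$, the auxiliary ports of the amplifier loop decouple. What remains is the noiseless loop of \cite[Theorem 1]{GP} with static gain $-I$.

Finally, let the fields that enter the forward and backward links be thermal, with mean photon numbers $\nu_i\geq0$ and $\nu'_i\geq0$. For such a field, $I$ in (\ref{eq:ito}) is replaced by $(1+2\nu_i)I$ or $(1+2\nu'_i)I$. The auxiliary inputs remain in the vacuum. The noise matrix is again the covariance rate of $\mathcal{W}$, and attainability is defined as before. Put
\[ \mathsf{B}=\diag\bigl((1-\eta_i)\nu_i\bigr),\qquad\mathsf{B}'=\diag\bigl((1-\eta'_i)\nu'_i\bigr), \]
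with zero entries for the auxiliary ports. These matrices, like $\Eta$ and $\Eta'$, are taken of the size the context requires.

\begin{theorem}\label{thm:thermal}
Let $R_{AB}$ have rank $r\geq1$. For the model (\ref{eq:net1})--(\ref{eq:net3}) with thermal links, a budget is attainable if and only if $r\leq2\min\{m,m'\}$ and there are $F_0\in\mathbb{C}^{m\times r}$, $G_0\in\mathbb{C}^{m'\times r}$ and a Hermitian $r\times r$ matrix $Z$, for each $\delta>0$, such that
\begin{gather*}
F_0^{\dag}(I-\Eta)F_0\leq Z,\qquad G_0^{\dag}(I-\Eta')G_0\leq Z,\\
\Gamma\leq Z+F_0^{\dag}\Eta F_0+G_0^{\dag}\Eta'G_0,\qquad Z+F_0^{\dag}\mathsf{B}F_0+G_0^{\dag}\mathsf{B}'G_0\leq(1+\delta)I .
\end{gather*}
\end{theorem}

\noindent\textbf{Proof:} The matrices $T$ and $K$ do not depend on the state of the fields. Hence the rank condition, the balance equations and (\ref{eq:three}) still hold, with $N_T$ given by (\ref{eq:noise}). In the notation of Step 2, the noise matrix is now
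\[ N_T+\bigl[(F^{\dag}\mathsf{B}F+G^{\dag}\mathsf{B}'G)+\cc\bigr]. \]
Suppose this is at most $(1+\delta)N$. Take for $F_0$ and $G_0$ the first $m$ rows of $F\Phi$ and the first $m'$ rows of $G\Phi$, and let $Z=\Phi^{\dag}N_T\Phi$. The four inequalities follow from (\ref{eq:Phi}) and (\ref{eq:three}).

For the converse, start Step 4 from the given $F_0$ and $G_0$. Append auxiliary rows so that the last two expressions in (\ref{eq:F0}) equal $Z$ instead of $I$, and take $\Gamma_+=Z+F_0^{\dag}\Eta F_0+G_0^{\dag}\Eta'G_0$. The resulting $T$ satisfies the balance equations and vanishes on $\ker\Omega$. Its noise matrix is
\[ W^{\dag}V^{\dag}(Z+F_0^{\dag}\mathsf{B}F_0+G_0^{\dag}\mathsf{B}'G_0)VW+\cc\leq(1+\delta)N . \]
The noise matrix depends continuously on $T$, so Steps 5--7 give a realization with noise matrix at most $(1+2\delta)N$. $\blacksquare$

\medskip
A link with $\nu_i\geq\alpha_i$ matters only through the rank condition. Indeed, its row $f_i$ of $F_0$ can be set to zero if $\eta_if_i^{\dag}f_i$ is added to $Z$. The same holds for a backward link with $\nu'_i\geq\beta_i$. If all the links are this noisy, the inequalities reduce to $c_1\leq1$, that is, to $N+\imath\Omega\geq0$. For $r=1$, this is the noise inequality of Kafri and Taylor \cite{KT13}.

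\section{An Illustrative Example}
\label{sec:example}

The example of \cite[Section 4]{GP} couples a two-mode system to a three-mode system. In the quadrature ordering of that paper, which does not affect singular values,
\[ R_{AB}=\begin{pmatrix}4&-7&7&0&2&0\\1&-5&5&-4&1&5\\9&-6&0&0&2&9\\12&-8&2&4&3&4\end{pmatrix}. \]
Here $r=3$ and $(\sigma_1,\sigma_2,\sigma_3)\approx(22.909,\,9.257,\,7.449)$. At least two links in each direction are needed.

First let every link have transmissivity $\eta=0.9$, so that $\kappa=1/19$. For $m=2$, the amplifier loop has total noise $0.2\,(\sigma_1+\sigma_2+\sigma_3)\approx7.92$. By Theorem \ref{thm:identical}, the infimum over all realizations with the same links is
\[ \tfrac{2}{19}\,\sigma_1+0.1\,(\sqrt{\sigma_2}+\sqrt{\sigma_3})^2\approx5.74 . \]
For $m=3$, the squeezer loop has total noise $\frac{2}{19}(\sigma_1+\sigma_2+\sigma_3)\approx4.17$, and no number of links of this transmissivity does better.

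Now take unequal links, with $(\eta_1,\eta_2)=(0.9,\,0.8)$ and $(\eta'_1,\eta'_2)=(0.75,\,0.5)$. Then $(\alpha_1,\alpha_2,\alpha_3)=(9,4,0)$ and $(\beta_1,\beta_2,\beta_3)=(3,1,0)$. Keeping the strongest of the inequalities (\ref{eq:horn}) for each set $\mathcal{K}$, we find that a budget is attainable exactly when
\begin{gather*}
c_1\leq13,\qquad c_2\leq8,\qquad c_3\leq4,\\
c_1+c_2\leq19,\qquad c_1+c_3\leq15,\qquad c_2+c_3\leq10,\qquad c_1+c_2+c_3\leq20 .
\end{gather*}
For the isotropic budget $N=tI$, the ratios are $c_i=\sigma_i/t$. This budget is attainable if and only if
\[ t\geq\frac{\sigma_1+\sigma_3}{15}\approx2.02 . \]
The bounds on single ratios would only give $t\geq1.86$, and the bound on their sum only $t\geq1.98$. The threshold is set by the Horn triple $(\{1,3\},\{1,2\},\{1,3\})$.

\end{document}
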